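# Drift-Independent Costs for Exact Fixed-Time Optimal Control: Sharp Exponents for a Class of Controllable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time optimal controllers are usually obtained by inverse optimality, which builds the running cost from the drift and therefore needs a model. This paper shows that the cost can be chosen without a model for a broad class of control-affine systems. The class requires a globally Lipschitz drift, a controllable linearization, and a controllability condition for large states. It contains all controllable linear systems and a family of triangular nonlinear systems. For each such system and each $0<p<1$, the cost $\lambda|x|^p+|u|^2/(1+|x|^2)$, $\lambda\ge1$, brings every optimal trajectory exactly to the origin. The settling-time bound is independent of the initial state and tends to zero as $\lambda\to\infty$. Within a family of costs whose weights are comparable to powers of $|x|$, all exponents that work for every such system are determined. For underactuated systems the state penalty must be sublinear both at the origin and at infinity, and no constant control weight works globally. With the proposed cost, exact integral value iteration terminates in a fixed number of steps, and a small uniform critic error leaves the convergence of the greedy policy exact.

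## I. Introduction

Many control tasks come with a deadline as well as a performance index. Fixed-time stability expresses the deadline: the state reaches the origin within a time that does not depend on where it starts [1]. For asymptotic stability, the link with optimality is classical. Any positive-definite quadratic cost yields a stabilizing optimal feedback for every controllable linear system [2], so the cost can be chosen before the system is known.

Reinforcement learning (RL) depends on such a link. Integral reinforcement learning (IRL) optimizes a given cost from trajectory segments without using the drift [3], [4], and the cost must then enforce the desired convergence. The established route to finite- and fixed-time optimal control instead starts from a Lyapunov function with the desired decay and derives a matching cost [5]–[7]. That cost contains the drift.

Several works approach this difficulty. Vu *et al.* [8] identify the drift, build an inverse-optimal cost from the estimate, and apply event-triggered IRL. They obtain convergence to a residual set on a compact domain. For a constant input matrix, their feasibility assumption requires full actuation (Section III-E). Vu and Doan [9] use a drift-independent penalty formed from powers of $|x|$, again with convergence to a neighborhood of the origin. Weng *et al.* [10] obtain finite-time stabilization of linear systems from infinite-horizon problems with suitably chosen convex state penalties. Berkovitz and Pollard [11] and Bernis [12] prove compact support of solutions of higher-order variational problems. In control terms they penalize a flat output, which depends on the model. Gugat *et al.* [13] obtain exact arrival from nonsmooth tracking terms. For general exactly controllable linear systems, those terms contain the arrival time explicitly.

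These results leave a basic question open. Can one time-invariant cost, chosen without knowledge of the drift, make optimal control exactly fixed-time? If so, which costs do?

This paper answers both questions for costs $\lambda q(x)+u^\top R(x)u$ of the following form. The penalty $q$ is comparable to $|x|^p$ near the origin and to $|x|^r$ at infinity, and $R$ is comparable to $(1+|x|)^{-s}I$ with $0\le s\le2$. The plant satisfies the controllability and Lipschitz conditions of Assumptions 1 and 2.

First, the conditions
$$p<1,\qquad r<1,\qquad r+s>2$$
give exact global fixed-time stability, whatever the dimension and the number of inputs (Theorem 1). On compact null-controllable sets, Assumption 2 can be replaced by linear growth and $p<1$ suffices (Theorem 2).

Second, for underactuated plants all three conditions are necessary if the cost is to work for every drift (Theorem 3 and Corollary 1). In particular, the customary penalty with one low and one high power, combined with a constant $R$, is globally fixed-time for no underactuated plant in the class.

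Third, under the same conditions, integral value iteration with exact minimization returns the optimal value after a fixed number of steps. A small uniform critic error produces no residual set (Theorem 4).

The main tool is a nested maneuver that moves the state quickly at small $L^p$ cost when $p<1$. It is a quantitative form of the extension technique of Jurdjevic and Kupka [14]. It exploits the same concentration effect that makes Sobolev spaces degenerate for $p<1$, as observed by Douady and Peetre [15]. Deducing stability by comparing the value with the running cost is standard in predictive control [16].

## II. Problem Formulation and Fast State Transfer

### A. Problem Formulation

The plant is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in L^2_{\rm loc}([0,\infty);\mathbb R^m).\tag{1}$$
Throughout, $f$ and $g$ are locally Lipschitz, with $|f(x)|\le L|x|$ and $\|g(x)\|\le L$ for some $L\ge1$. Solutions are therefore unique and global. For $\lambda\ge1$, set
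$$\ell(x,u)=\lambda q(x)+u^\top R(x)u,\qquad V(x_0)=\inf_u\int_0^\infty\ell(x,u)\,dt.\tag{2}$$

**Definition 1 (Type of a cost).** Let $p,r>0$ and $0\le s\le2$. Put $\omega(\delta)=\delta^p$ for $\delta\le1$ and $\omega(\delta)=\delta^r$ for $\delta\ge1$. The cost has *type* $(p,r,s)$ if $q$ and $R=R^\top$ are continuous and, for some $\kappa\ge1$,
$$\kappa^{-1}\omega(|x|)\le q(x)\le\kappa\,\omega(|x|),\qquad \kappa^{-1}I\preceq(1+|x|)^sR(x)\preceq\kappa I.\tag{3}$$

All costs below have such a type. The cost in the abstract has type $(p,p,2)$. For $p\le r$, the cost $|x|^p+|x|^r+|u|^2$ has type $(p,r,0)$.

**Definition 2 (Suboptimality and fixed-time stability).** For $K\ge1$, a trajectory of finite cost is *$K$-optimal* if
$$\int_t^\infty\ell\le KV(x(t))\qquad\text{for all }t\ge0.$$
The optimal closed loop is *globally fixed-time stable* if $V$ is finite, the origin is Lyapunov stable for optimal trajectories, and all optimal trajectories vanish after a common finite time.

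Tails of optimal trajectories are optimal, so optimal and $1$-optimal mean the same thing. The statements below cover all optimal trajectories, and hence every optimal feedback, continuous or not. No differentiability of $V$ is assumed.

**Lemma 1 (Comparison, cf. [1]).** *Let $\varphi$ be continuous and positive on $(0,\infty)$, with $\Theta(z)=\int_0^z dv/\varphi(v)$ finite. Let $Z\ge0$ be absolutely continuous and nonincreasing, with $\dot Z\le-\varphi(Z)$ almost everywhere on $\{Z>0\}$. Then*
$$\Theta(Z(t))\le\max\{\Theta(Z(0))-t,\,0\}.$$

*Proof.* The derivative of $\Theta(Z)$ is at most $-1$ while $Z>0$. ∎

**Lemma 2 (Existence and stability).**

*(a) If $V(x_0)<\infty$, the infimum in (2) is attained. The infimum of $\int_0^H\ell+U(x(H))$ is also attained, for every $H>0$ and every lower semicontinuous $U:\mathbb R^n\to[0,\infty)$.*

*(b) For every $\varepsilon>0$, all trajectories of sufficiently small total cost satisfy $|x(t)|<\varepsilon$ for all $t\ge0$.*

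*Proof.* By (3) and $s\le2$,
$$\Big|\frac{d}{dt}\log(1+|x|)\Big|\le L+L\sqrt{\kappa\ell}.$$
If the cost is at most $J$, then $\log(1+|x|)$ changes by at most $Lt+L\sqrt{\kappa Jt}$ over an interval of length $t$.

(a) On each compact interval, a minimizing sequence has uniformly bounded states. Its controls are then bounded in $L^2$, and its states are equicontinuous. Along a subsequence, $x_k\to x$ locally uniformly and $u_k\to u$ weakly in $L^2_{\rm loc}$. The limit solves (1), because (1) is affine in $u$. Moreover $R(x_k)^{1/2}u_k\to R(x)^{1/2}u$ weakly. Lower semicontinuity on each compact interval shows that the limit is a minimizer.

(b) If $J\le1$ and $|x(t_0)|\ge\varepsilon$, then $|x|\ge\varepsilon/2$ on an interval whose length is bounded below in terms of $\varepsilon$, $L$ and $\kappa$. This bounds the cost away from zero. ∎

### B. Controllability Assumptions

A *chain* is a sequence of subspaces $E_1\subseteq\dots\subseteq E_n=\mathbb R^n$. A map $F$ *propagates* the chain with defect $\Delta(\cdot)$ if, for each $j<n$ and $\xi\in E_{j+1}$, there are $b,c\in E_j$ with
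$$|b|,|c|\le L|\xi|,\qquad |F(b)+c-\xi|\le\Delta(|\xi|).\tag{4}$$

**Assumption 1 (Controllable linearization).** On the unit ball, $f$ is $L$-Lipschitz and
$$|f(x)-Ax|\le L|x|^2,\qquad\|g(x)-B\|\le L|x|,$$
where $(A,B)$ is controllable.

The chain $E_j=\operatorname{range}[B,\dots,A^{j-1}B]$ satisfies $E_{j+1}=AE_j+E_j$. We enlarge $L$ so that $A$ propagates it with zero defect and $\|B^+\|\le L$, where $^+$ denotes the pseudoinverse. Thus $L$ also measures the margin of controllability. The plant is *underactuated* if $\operatorname{rank}B<n$.

**Assumption 2 (Controllability for large states).** The drift $f$ is $L$-Lipschitz on $\mathbb R^n$. For all $x$, $\operatorname{range}g(x)=\operatorname{range}B$ and $\|g(x)^+\|\le L$. For some $a\in(0,1]$, $f$ propagates a chain with $E_1=\operatorname{range}B$ and defect $L(1+|\xi|)^{1-a}$.

The two chains may differ, and the designer needs to know neither. After enlarging $L$, the propagation condition holds in the following cases.

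1. $f(x)=A_\infty x+O((1+|x|)^{1-a})$ with $(A_\infty,B)$ controllable. In particular, every controllable linear system satisfies both assumptions.
2. The system is triangular: $\dot x_i=f_i(x_1,\dots,x_{i+1})$ for $i<n$, and $\dot x_n=f_n(x)+g_n(x)u$. Here $f$ is $C^1$ and globally Lipschitz, and $|g_n|$ and all $|\partial f_i/\partial x_{i+1}|$ are bounded away from zero.

In the second case, let $E_j$ be spanned by the last $j$ coordinate vectors, and put $i=n-j$. Given $\xi\in E_{j+1}$, choose $b$ on the $(i+1)$st axis with $f_i(b)=\xi_i$. Then $c=\xi-f(b)$ lies in $E_j$, and the defect is zero.

### C. Fast Transfer at Small Sublinear Cost

Fix a chain and $a\in(0,1]$, and let $\Pi$ be the orthogonal projector onto $E_1$. Consider
$$\dot y=F(y)+G(y)v,\qquad v\in E_1,\tag{5}$$
with $F,G$ locally Lipschitz and $F(0)=0$. For $\Lambda\ge1$, call (5) *$\Lambda$-regular* if:

- on $|y|\le\Lambda$, the map $F$ is $L$-Lipschitz and $\|G(y)-\Pi\|\le1/\Lambda$;
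- for $|\xi|\le\Lambda$, condition (4) holds with defect $L(1+|\xi|)^{1-a}$.

**Lemma 3 (Rescaling).** *Put $y=x/\delta$ in (1).*

*(a) Under Assumption 1, the input $u=\delta B^+v$ gives a $\Lambda$-regular system with $a=1$ whenever $L^3\delta\Lambda^2\le1$.*

*(b) Under Assumption 2, if $\delta\ge1$, the input $u=\delta g(x)^+v$ gives a system that is $\Lambda$-regular for every $\Lambda$.*

*In both cases $|u|\le L\delta|v|$.*

*Proof.* Here $F(y)=f(\delta y)/\delta$, which inherits the Lipschitz bound of $f$.

In (a), $G(y)=g(\delta y)B^+$, so $\|G-\Pi\|\le L^2\delta\Lambda\le1/\Lambda$. Take $b,c$ as for the matrix $A$. Then $|\delta b|\le\delta L\Lambda\le1$, and the defect is $|F(b)-Ab|\le L\delta|b|^2\le1$.

In (b), $G=\Pi$. Apply (4) for $f$ to $\delta\xi$ and divide by $\delta$. The defect is $L(1+\delta|\xi|)^{1-a}/\delta\le L(1+|\xi|)^{1-a}$. ∎

The next lemma rests on a simple observation. Holding a state of size $S$ for a time $1/S$ lets the drift produce a displacement of order one. The integral of $|y|^\sigma$ over that time is of order $S^{\sigma-1}$, which is small when $\sigma<1$. Nesting this operation reaches every direction.

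**Lemma 4 (Fast transfer).** *Let $0<\sigma<1$, and put*
$$\alpha=\frac{3}{\min\{a,1-\sigma\}},\qquad N=4(\alpha+2)^{n-1},\qquad M_0=10L^3.$$
*Suppose that $M\ge M_0$, that (5) is $M^N$-regular, and that $|y_0|\le1$. Then a piecewise constant input on some interval $[0,\tau]$ gives*
$$\tau\le\frac1M,\qquad|y(\tau)|\le\frac1M,\qquad\int_0^\tau|y|^\sigma dt\le\frac1M,\qquad|y|,|v|\le M^N.\tag{6}$$
*If $E_1=\mathbb R^n$, this holds for every $\sigma>0$, with $N=4$ and with the integral bounded by $2^\sigma/M$.*

*Proof.* Put $N_j=4(\alpha+2)^{j-1}$. We prove the following statement by induction on $j$.

$(\mathrm P_j)$ Let $M\ge M_0$ and let (5) be $M^{N_j}$-regular. For all $|y_0|\le M$ and all $d\in E_j$ with $|d|\le M$, some piecewise constant input gives $|y|,|v|\le M^{N_j}$ and
$$\max\Big\{\tau,\ |y(\tau)-y_0-d|,\ \int_0^\tau|y|^\sigma dt\Big\}\le\frac1M .$$

*Base case.* Apply $v=M^3d$ on $[0,M^{-3}]$. While $|y|\le3M$, we have $|\dot y-M^3d|\le3LM+1$, and so
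$$|y(t)-y_0-tM^3d|\le\frac{4L}{M^2}\le\frac1M.\tag{7}$$
Hence $|y|<3M$ on the whole interval, and $\int|y|^\sigma\le3M^{-2}$. This proves $(\mathrm P_1)$.

*Induction step.* Let $d\in E_{j+1}$. Put $S=M^\alpha$ and $M'=SM^2$, so that $(M')^{N_j}=M^{N_{j+1}}$. The numbers $S^{-1}$, $S^{-a}$ and $S^{\sigma-1}$ are all at most $M^{-3}$. Condition (4) with $\xi=Sd$ gives $b,c\in E_j$ such that
$$|b|,|c|\le LSM,\qquad\Big|\frac{F(b)}S+\frac cS-d\Big|\le\frac{L(2SM)^{1-a}}S\le\frac{2L}{M^2}.\tag{8}$$
The maneuver has three phases.

First, use $(\mathrm P_j)$ with parameter $M'$ and displacement $b$. It ends at a point $y_1$ with $|y_1-y_0-b|\le1/M'$. In particular $|y_1-b|\le2M$.

Second, apply $v=0$ for a time $1/S$, ending at $y_2$. Gronwall's inequality gives
$$|y-b|\le\big(2M+L|b|/S\big)e^{L/S}\le6L^2M.$$
Thus $|y|\le2LSM<M'$, and the state stays in the region where the Lipschitz bound is valid. It follows that $|y_2-y_1-F(b)/S|\le6L^3M/S$. Together with (8),
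$$\Big|y_2-y_1-d+\frac cS\Big|\le\frac{8L^3}{M^2}.$$
This phase contributes at most $(2LSM)^\sigma/S\le2L/M^2$ to the integral.

Third, use $(\mathrm P_j)$ from $y_2$ with parameter $M'$ and displacement $c/S-b\in E_j$, whose norm is at most $2LSM\le M'$.

The three nominal displacements add up to $d$. The total error is at most $2/M'+8L^3/M^2$. The total time is at most $2/M'+1/S$, and the integral is at most $2/M'+2L/M^2$. Each is at most $1/M$ because $M\ge10L^3$. This proves $(\mathrm P_{j+1})$.

Now (6) follows from $(\mathrm P_n)$ with $d=-y_0$. If $E_1=\mathbb R^n$, the base case suffices, and (7) gives $|y|\le2$. ∎

## III. Fixed-Time Optimal Control and Integral Value Iteration

### A. Bounds on the Value Function

The exponent condition used below is
$$\begin{cases}p<1,\quad r<1,\quad r+s>2,&\text{if }\operatorname{rank}B<n,\\[2pt] p<2,\quad r+s>2,&\text{if }\operatorname{rank}B=n.\end{cases}\tag{9}$$
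The fully actuated case is elementary and is included to complete the classification.

In this subsection, all constants are positive and depend only on $n,L,a,\kappa,p,r,s$. They do not depend on $\lambda$, and $C$ may change from line to line. Write $\psi(\delta)=\sup_{|x|\le\delta}V(x)$.

**Lemma 5 (Small states).** *Under Assumption 1 there is $\delta_0\in(0,1]$ such that, for $\delta\le\delta_0$,*
$$\psi(\delta)\le C\lambda\delta^{\min\{p,2\}}.\tag{10}$$
*If $p$ satisfies its inequality in (9), then also, for some $\theta_0>0$,*
$$\psi(\delta)\le C\lambda\delta^{p+\theta_0}.\tag{11}$$

*Proof.* Let $|x_0|\le\delta$, and suppose that $M\ge M_0$ and $L^3\delta M^{2N}\le1$. By Lemmas 3(a) and 4, the state can be moved into the ball of radius $\delta/2$ while $|x|\le\delta M^N\le\delta^{1/2}\le1$. The cost of this move is at most
$$C\lambda\delta^p\int_0^\tau|y|^pdt+C\delta^2M^{2N}.$$

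With $\sigma=1/2$ and $M=M_0$, this is at most $C\lambda\delta^{\min\{p,2\}}$.

For (11), take
$$\sigma=p,\qquad\theta_0=\frac{\min\{1,2-p\}}{2N+1},\qquad M=\delta^{-\theta_0}.$$
This $M$ is allowed for small $\delta$ because $2N\theta_0<1$. Since $2-2N\theta_0\ge p+\theta_0$, the move costs at most $C\lambda\delta^{p+\theta_0}$.

In either case, repeat the move at the scales $\delta/2,\delta/4,\dots$ and sum the geometric series. If the durations have a finite sum, the state tends to zero at that time, and we continue with $u=0$. The resulting input is square integrable. ∎

**Lemma 6 (All states).** *Under Assumptions 1 and 2,*
$$\psi(\delta)\le C\lambda\delta^{\max\{r,2-s\}}\qquad(\delta\ge1).\tag{12}$$
*If (9) holds, there are $\gamma>0$ and $\theta\in(0,r)$ such that*
$$\psi(\delta)\le C\lambda^{1-\gamma}\begin{cases}\delta^{p+\theta},&\delta\le1,\\ \delta^{r-\theta},&\delta\ge1.\end{cases}\tag{13}$$

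*Proof.* Lemmas 3(b) and 4 provide two moves.

For the first, take $\delta=2$ and $M\ge M_1:=\max\{M_0,2/\delta_0\}$. Any state with $|x_0|\le2$ is moved into the ball of radius $2/M\le\delta_0$. Since $\omega(t)\le1+t^r$, the cost is at most
$$C\lambda\Big(\tau+\int_0^\tau|y|^rdt\Big)+CM^{2N}.\tag{14}$$

For the second, take $\delta\ge2$ and $|x_0|\le\delta$, and stop the maneuver as soon as $|x|\le\delta/2$. Before that time $|x|>\delta/2\ge1$, so (3) bounds the cost by
$$C\lambda\delta^r\int_0^\tau|y|^rdt+C\delta^{2-s}M^{2N}.\tag{15}$$

Take $\sigma=1/2$ and $M=M_1$ in both moves. Then (14) and (10) give $\psi(2)\le C\lambda$. Summing (15) over the scales $\delta,\delta/2,\dots$ that are at least $2$ gives (12).

Now assume (9) and take $\sigma=r$. Choose $M=M_1\lambda^{1/(2N+1)}$ in (14), and use (10) at the endpoint. This gives
$$\psi(2)\le C\big(\lambda M^{-1}+M^{2N}+\lambda M^{-p}\big)\le C\lambda^{1-\gamma_1},\qquad\gamma_1=\frac{\min\{1,p\}}{2N+1}.$$

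Put $\eta=r+s-2\in(0,r]$, and choose $M=M_0(\lambda\delta^\eta)^{1/(2N+1)}$ in (15). Both terms are then at most $C\lambda\delta^r(\lambda\delta^\eta)^{-1/(2N+1)}$. With $\theta_1=\eta/(2N+1)<r$, summation gives
$$\psi(\delta)\le C\lambda^{1-\gamma_1}\delta^{r-\theta_1}\qquad(\delta\ge1).$$

For $\delta\le1$, inequality (11) and the bound on $\psi(2)$ give
$$\psi(\delta)\le C\min\{\lambda\delta^{p+\theta_0},\ \lambda^{1-\gamma_1}\}.$$
Take the geometric mean with weight $\chi=\theta_0/(2p+2\theta_0)$ on the second term. This yields $\psi(\delta)\le C\lambda^{1-\chi\gamma_1}\delta^{p+\theta_0/2}$. Thus (13) holds with $\gamma=\chi\gamma_1$ and $\theta=\min\{\theta_0/2,\theta_1\}$. ∎

### B. Exact Fixed-Time Stability

**Theorem 1 (Global fixed-time stability).** *Let Assumptions 1 and 2 hold, and let the cost satisfy (9). Then optimal controls exist from every state. There are $k_1,k_2>0$ and $0<\mu<1<\nu$ such that*
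$$\lambda q(x)\ge\varphi(V(x))\quad\text{for all }x,\qquad\varphi(v)=k_1v^\mu+k_2v^\nu.\tag{16}$$
*For each $K\ge1$, the origin is Lyapunov stable for $K$-optimal trajectories, and each of them satisfies*
$$x(t)=0\quad\text{for all }t\ge KT_*,\qquad T_*:=\int_0^\infty\frac{dv}{\varphi(v)}\le C\lambda^{-\gamma}.\tag{17}$$
*The positive constants $C$ and $\gamma$ depend only on $n,L,a,\kappa,p,r,s$.*

*Proof.* Existence and stability follow from Lemmas 2 and 6. Let $D=C\lambda^{1-\gamma}$ be the factor in (13), and put
$$w=\frac{V(x)}D,\qquad\mu=\frac p{p+\theta},\qquad\nu=\frac r{r-\theta}.$$
If $|x|\le1$, then $w\le1$ and $\omega(|x|)\ge w^\mu\ge w^\nu$. If $|x|\ge1$, then $\omega(|x|)\ge\max\{1,w^\nu\}\ge w^\mu$. Hence (16) holds with
$$\varphi(v)=\frac{\lambda}{2\kappa}\big[(v/D)^\mu+(v/D)^\nu\big].$$
Splitting the integral at $v=D$ gives
$$T_*\le\frac{2\kappa D}\lambda\Big(\frac1{1-\mu}+\frac1{\nu-1}\Big).$$

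Along a $K$-optimal trajectory, $Z(t)=K^{-1}\int_t^\infty\ell$ satisfies $Z\le V(x)$. Therefore
$$\dot Z\le-\frac{\lambda q(x)}K\le-\frac{\varphi(Z)}K.$$
Lemma 1 gives $Z(KT_*)=0$. Since $q$ is positive definite, $x$ vanishes from that time on. ∎

Along optimal trajectories, (16) gives $\dot V\le-k_1V^\mu-k_2V^\nu$. This is the two-power decay that inverse-optimal designs impose by means of a model. Here it follows from controllability.

By (17), one value of $\lambda$ enforces a chosen deadline for all plants that share the constants $n,L,a$. The theorem also applies to any sampled or event-triggered implementation whose remaining cost stays within a constant factor of $V$. It makes no claim about the number of events.

On a compact domain, as in [8], only the exponent $p$ matters and $R$ may be constant.

**Theorem 2 (Compact sets).** *Let Assumption 1 hold. Let $p<1$, or let $p<2$ if $\operatorname{rank}B=n$. Let $\Omega$ be a compact set of states, each of which can be steered asymptotically to the origin. Then optimal controls exist from every point of $\Omega$, and the origin is Lyapunov stable for $K$-optimal trajectories. There is $T_\Omega<\infty$ such that every $K$-optimal trajectory starting in $\Omega$ vanishes for $t\ge KT_\Omega$.*

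*Proof.* Each point of $\Omega$ is steered into the open ball of radius $\delta_0$ by some input on a finite interval. The same input does this for all nearby points, with bounded cost. By compactness and Lemma 5, $V$ is bounded on $\Omega$. Existence and stability follow from Lemmas 2 and 5.

Put $\mu=p/(p+\theta_0)$. Use (11) for $|x|\le\delta_0$, and $q\ge\delta_0^p/\kappa$ elsewhere. This gives $\lambda q\ge c\min\{V^\mu,1\}$ for some $c>0$. Apply Lemma 1 to $Z$ as in the preceding proof. The conclusion follows with
$$T_\Omega=\frac1c\Big(\sup_\Omega V+\frac1{1-\mu}\Big).\qquad∎$$

### C. Sharpness of the Exponents

**Theorem 3 (Obstructions).** *Fix a cost of type $(p,r,s)$ and any $\lambda\ge1$.*

*(a) Let Assumption 1 hold. Suppose that $p\ge2$, or that $p>1$ and $\operatorname{rank}B<n$. Then there is an open set of initial states, with the origin in its closure, from which no optimal trajectory ever reaches the origin.*

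*(b) Let Assumptions 1 and 2 hold. Suppose that $r+s\le2$, or that $r>1$ and $\operatorname{rank}B<n$. Then there are $c>0$ and an unbounded open set of initial states from which no optimal trajectory reaches the origin before time $c\log|x_0|$.*

*(c) Let $0<\operatorname{rank}B<n$. If $p=1$, the conclusion of (a) holds for some controllable plant $\dot x=Ax+Bu$. If $r=1$, the conclusion of (b) holds for some such plant.*

*Proof.* Constants may now depend on $\lambda$. We treat the origin and infinity together. A nonzero state is called *extreme* if its norm is sufficiently small, for the statements at the origin, or sufficiently large, for the statements at infinity.

*Expensive control.* Suppose that $p\ge2$ in (a), or that $r+s\le2$ in (b). By (10) or (12), an extreme state of norm $\delta$ satisfies $V(x_0)\le C\delta^2(1+\delta)^{-s}$. As long as an optimal trajectory has $|x|\le2\delta$, condition (3) gives $\int|u|^2\le C\delta^2$. Hence
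$$|x(t)-x_0|\le2L\delta t+L\delta\sqrt{Ct}.$$
Halving the norm therefore takes at least a fixed positive time. Reaching the origin requires infinitely many halvings in (a), and at least $\log_2|x_0|-C$ halvings in (b). This proves both claims in this case.

*Cheap control and underactuation.* In the remaining cases of (a) and (b), $\operatorname{rank}B<n$. Put $\sigma=p\in(1,2)$ in (a). Put $\sigma=r>1$ in (b), where now $r+s>2$. In the relevant limit, (10) or (12) gives
$$V(x)\le C_0|x|^\sigma,\qquad\text{and}\qquad\delta^2(1+\delta)^{-s}=o(\delta^\sigma).\tag{18}$$
Let $P=I-\Pi$, and for $\beta>1$ define the cone
$$\mathcal C_\beta=\{x\ne0:\ |x|\le\beta|Px|\}.$$
We show that optimal trajectories return repeatedly to one such cone while decaying at most exponentially.

*Step 1: the value on the cone.* We claim that
$$V(x_0)\le C_1|Px_0|^\sigma\quad\text{for extreme }x_0\in\mathcal C_\beta,\qquad C_1=2+2^\sigma C_0.\tag{19}$$
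The threshold that defines "extreme" may depend on $\beta$, but $C_1$ does not.

Write $\delta=|x_0|$ and $\zeta=|Px_0|\ge\delta/\beta$. Fix $M\ge\max\{M_0,2\beta\}$ with $M^3\ge\lambda\kappa(2\beta)^\sigma$. For extreme $\delta$, Lemma 3 allows the base maneuver (7) with $y_0=x_0/\delta$ and $d=-\Pi y_0$. Along it, $\zeta/2\le|x|\le2\delta$, and at its end $|x|\le2\zeta$.

The state cost of this maneuver is at most $\lambda\kappa(2\delta)^\sigma M^{-3}\le\zeta^\sigma$. Its control cost is at most $\kappa L^2M^3\delta^2(1+\zeta/2)^{-s}$, which by (18) is at most $\zeta^\sigma$ for extreme $\delta$. Applying (18) at the endpoint proves (19).

*Step 2: the unactuated component moves slowly.* Follow an optimal trajectory from an extreme $x_0\in\mathcal C_\beta$. Then
$$\int_0^1|x|^\sigma dt\le C_2\zeta^\sigma,\qquad C_2=1+\kappa C_1.\tag{20}$$
At the origin, this holds because the trajectory stays in the unit ball, by Lemma 2(b). At infinity, it follows from $|x|^r\le1+\kappa q(x)$ and $\zeta\ge1$.

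The component $z=Px$ obeys $\dot z=Pf(x)+Pg(x)u$. In (b), $Pg=0$. In (a), $PB=0$ and $|x|\le1$ give
$$|Pg(x)u|\le L|x||u|\le L(|x|^p+|u|^2)\le C\ell.$$
The integral of this term is $O(\zeta^p)=o(\zeta)$. In both cases, Hölder's inequality and (20) give, for $t\le h\le1$,
$$|z(t)-z(0)|\le LC_2^{1/\sigma}h^{1-1/\sigma}\zeta+o(\zeta).$$
Choose $h$, independently of $\beta$, so that the first term is at most $\zeta/4$. For extreme $x_0\in\mathcal C_\beta$ we obtain
$$|z(t)|\ge\zeta/2\qquad(0\le t\le h).\tag{21}$$

*Step 3: return to the cone.* Now fix $\beta=2(2C_2/h)^{1/\sigma}$. By (20), some $t_1\in[h/2,h]$ satisfies $|x(t_1)|\le\beta\zeta/2$. By (21),
$$x(t_1)\in\mathcal C_\beta,\qquad|Px(t_1)|\ge\zeta/2.$$
The argument can be restarted at $t_1$, provided that $x(t_1)$ is extreme.

At the origin, Lemma 2(b) keeps the whole trajectory below the threshold if $x_0$ is small enough. Thus $x(t_k)\ne0$ along a sequence $t_k\to\infty$. An optimal trajectory that reaches the origin stays there, so this one never reaches it.

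At infinity, the argument can be repeated at least $\log_2\zeta-C$ times, and each repetition lasts at least $h/2$.

The cone $\mathcal C_\beta$ has nonempty interior because $P\ne0$ and $\beta>1$. This proves (a) and (b).

*The boundary exponents.* If $r=1$ and $r+s\le2$, part (b) applies to every controllable linear plant. In the other cases of (c), put $\sigma=1$. The second relation in (18) still holds.

Choose $A_0$ with $\|A_0\|\le1$ and $(A_0,B)$ controllable, for example by making a nonzero column of $B$ a cyclic vector. Let $A=-I+\varepsilon A_0$ with $0<\varepsilon\le1/2$. Then $(A,B)$ is controllable. The zero input gives $|x(t)|\le e^{-t/2}|x_0|$, so
$$V(x_0)\le2\lambda\kappa\int_0^{|x_0|}\frac{\omega(t)}t\,dt.$$
Hence (18) holds with $C_0$ independent of $\varepsilon$. Step 1 and (20) remain valid, with $C_2$ independent of $\varepsilon$.

Take $\varepsilon=1/(4C_2)$ and $h=1/4$. Since $\dot z=-z+\varepsilon PA_0x$, inequality (20) gives
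$$|z(t)|\ge(e^{-1/4}-\varepsilon C_2)\zeta\ge\zeta/2\qquad(0\le t\le h).$$
This is (21), and Step 3 completes the proof. ∎

**Corollary 1 (Classification).** *Fix $B\ne0$, and consider all plants that satisfy Assumptions 1 and 2 with $g(0)=B$. A cost of type $(p,r,s)$ makes the optimal closed loop globally fixed-time stable for all of them if and only if (9) holds. If $\operatorname{rank}B<n$ and $s\le1$, in particular if $R$ is constant, it does so for none of them.*

*Proof.* The equivalence follows from Theorems 1 and 3. If $s\le1$, then $r>1$ or $r+s\le2$, so Theorem 3(b) applies. ∎

### D. Critic-Only Integral Value Iteration

Call any function $U:\mathbb R^n\to[0,\infty)$ with $U(0)=0$ a *critic*. For a window length $h>0$, define the integral Bellman operator
$$(\mathcal TU)(x_0)=\inf_u\Big\{\int_0^h\ell\,dt+U(x(h))\Big\}.\tag{22}$$
The plant enters (22) only through the costs and endpoints of trajectory segments.

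A trajectory is *greedy* for $U$ if it attains this infimum on each window $[ih,(i+1)h]$. By Lemma 2, greedy trajectories exist when $U$ is lower semicontinuous. Let $\Theta(z)=\int_0^zdv/\varphi(v)$, with $\varphi$ from (16), so that $\Theta\le T_*$.

**Theorem 4 (Finite termination and inexact critics).** *Under the hypotheses of Theorem 1, let $k_*=\lfloor T_*/h\rfloor+1$.*

*(a) For every critic $U$ and every $k\ge k_*$, $\mathcal T^kU=V$ on $\mathbb R^n$.*

*(b) If critics $U_k$ satisfy $\sup|U_{k+1}-\mathcal TU_k|\le\varepsilon$ for all $k$, then $\sup|U_k-V|\le k_*\varepsilon$ for all $k\ge k_*$.*

*(c) If a critic satisfies $\sup|U-V|\le\varepsilon$ and $\Theta(2\varepsilon)\le h/2$, then every greedy trajectory has $x(t)=0$ for all $t\ge2T_*$.*

*Proof.* Let $H>\Theta(V(x_0))$, and take a minimizer of $\int_0^H\ell$. Its remaining cost $Z(t)=\int_t^H\ell$ is at most $V(x(t))$. Otherwise its tail could be improved by a truncated optimal trajectory. By (16), $\dot Z\le-\varphi(Z)$, so the state vanishes on $[\Theta(V(x_0)),H]$. Extending the trajectory by zero shows that the minimum equals $V(x_0)$.

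This minimizer ends at the origin, where every critic vanishes. Since critics are nonnegative,
$$\inf_u\Big\{\int_0^H\ell\,dt+U(x(H))\Big\}=V(x_0)\qquad\text{if }H>\Theta(V(x_0)).\tag{23}$$
Every minimizer in (23) also minimizes $\int_0^H\ell$. It therefore vanishes on $[\Theta(V(x_0)),H]$.

(a) By dynamic programming, $\mathcal T^kU(x_0)$ is the left side of (23) with $H=kh>T_*$.

(b) The operator $\mathcal T$ does not increase uniform distances. Hence $\sup|U_k-\mathcal T^{k_*}U_{k-k_*}|\le k_*\varepsilon$, and (a) applies.

(c) Consider one greedy window starting at $x_0$, and put
$$Z(t)=\int_t^h\ell+V(x(h))-2\varepsilon.$$
Since $\mathcal TU\le\mathcal TV+\varepsilon=V+\varepsilon$, we have $Z(0)\le V(x_0)$. Thus
$$Z(t)\le V(x_0)-\int_0^t\ell\le V(x(t)).$$
By (16), Lemma 1 applies to $\max\{Z,0\}$. The function $\Theta$ is concave and vanishes at zero, so it is subadditive. If $\Theta(V(x_0))\ge h$, it follows that
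$$\Theta(V(x(h)))\le\Theta(V(x_0))-h+\Theta(2\varepsilon)\le\Theta(V(x_0))-h/2.$$

Let $i$ be the first index with $\Theta(V(x(ih)))<h$. Then
$$0\le\Theta(V(x(ih)))\le T_*-ih/2.$$
Apply (23) with $H=h$ to this window. The state reaches the origin by time $ih+T_*-ih/2\le2T_*$. By (23) again, it stays there in all later windows. ∎

Part (a) needs neither a stabilizing initial policy nor a good initial critic. In part (c), the critic error does not tend to zero, yet the state reaches the origin exactly.

### E. Example

Consider the flexible-joint arm
$$\dot x_1=x_2,\quad\dot x_2=-c_1\sin x_1-c_2(x_1-x_3),\quad\dot x_3=x_4,\quad\dot x_4=c_3(x_1-x_3)+c_4u,$$
with unknown coefficients and $c_2c_4\ne0$. It is triangular and satisfies Assumptions 1 and 2. The following conclusions hold for all such coefficients.

| Running cost | Type | Behavior of optimal trajectories |
|---|---|---|
| $\lvert x\rvert^{3/2}+\lvert x\rvert^3+u^2$ | $(\tfrac32,3,0)$ | Never reach the origin from an open set of states (Theorem 3) |
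| $\lvert x\rvert^{1/2}+\lvert x\rvert^3+u^2$ | $(\tfrac12,3,0)$ | Settling time is bounded on compact sets but not on $\mathbb R^4$ (Theorems 2 and 3) |
| $\lambda\lvert x\rvert^{1/2}+u^2/(1+\lvert x\rvert^2)$ | $(\tfrac12,\tfrac12,2)$ | Settling time is at most $C\lambda^{-\gamma}$ on $\mathbb R^4$ (Theorem 1) |

The inverse-optimal construction of [8] is unavailable here. It needs a positive-definite $C^1$ function $V_d$ with $B^\top\nabla V_d\ne0$ away from the origin, and no such function exists when $\operatorname{rank}B<n$. To see this, fix a small closed ball about the origin, and take $z\ne0$ orthogonal to $\operatorname{range}B$. Minimize $V_d$ over the intersection of the ball with $z+\operatorname{range}B$. If $z$ is small enough, the minimizer lies in the interior of the ball. It is nonzero and satisfies $B^\top\nabla V_d=0$.

## IV. Conclusion

Under Assumptions 1 and 2, exact fixed-time optimal control does not require a cost derived from the drift. A sublinear state penalty and a suitably decaying control weight work for every such plant, and condition (9) is sharp among the costs of Definition 1. The same cost makes integral value iteration terminate and preserves exact convergence under small uniform critic errors.

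Three limits remain. The classification does not cover penalties that grow with different powers in different directions. The exponents $\theta$ and $\gamma$ produced by the proof deteriorate quickly with the dimension, so the settling-time bound is not intended for tuning. Finally, Theorem 4 concerns the Bellman operator and its approximations, and it does not bound the data or computation needed to evaluate them.
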